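# Iterated Compositional Belief Update: Three Rates of Memory Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The compositional update of Delgrande, Jin, and Pelletier needs only linear space when the knowledge base is in disjunctive normal form and the sentence for update has bounded size. We determine how far this efficiency extends to arbitrarily long sequences of updates. Fix a *shape* for the update sentences, that is, a bound on the number of disjuncts and on the length of each. We show that the worst-case memory needed to maintain a knowledge base on $n$ atoms, apart from the initial base, falls into one of three classes. It is polynomial, or $2^{n^{1/2+o(1)}}$, or $2^{\Theta(n)}$, and the class can be read off the shape. The main result is the intermediate class. Sentences of the form $l_1\vee(l_2\wedge l_3)\vee(l_4\wedge l_5)$ can force $2^{\Omega(\sqrt n)}$ bits, yet every sequence of bounded sentences with at most two literals per disjunct has an equivalent subsequence of length $2^{O(\sqrt n\log n)}$. Also, for each $c<2$ some fixed shape forces $c^n$ bits for large $n$. The lower bounds hold for every exact representation and use no complexity assumption. The same classification holds for the prime implicant version of the operator.

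## 1. Introduction

An agent that keeps track of a changing world must update its beliefs many times. Each report of a change may be short, and the vocabulary may stay the same, but the reports keep coming. It therefore matters whether the agent can get by with an amount of memory that depends moderately on its vocabulary and not at all on its age.

Delgrande, Jin, and Pelletier (2008) designed an update operator with implementation in mind. Their *compositional* operator decomposes the incoming sentence into conjunctions of literals, and writes each of these over each model of the knowledge base. They show that, unless NP $\subseteq$ P/poly, the result cannot always be expressed by a formula of polynomial size. They also identify a favourable case. If the knowledge base is in disjunctive normal form and the sentence has bounded size, then the result has linear size and is again in disjunctive normal form, ready for the next update.

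A linear bound for one step allows a constant factor to be lost at every step. One might hope to avoid this loss with a better data structure, or by recording the updates and discarding those that no longer matter. The hope is a reasonable one for this operator. What a compositional update writes does not depend on the model being updated, so every resulting model is accounted for by an initial model and at most one update per atom. For Winslett's standard semantics, which is a special case of the approach, $n$ updates do always suffice over $n$ atoms.

In this paper we classify the memory required according to the number and lengths of the disjuncts permitted in an update sentence. For bounded clauses, and a little beyond, polynomial memory suffices forever. Once $l_1\vee(l_2\wedge l_3\wedge l_4)$ is permitted, exponential memory is necessary. Between these there is exactly one further class, whose simplest member is
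$$l_1\vee(l_2\wedge l_3)\vee(l_4\wedge l_5).$$
Here $2^{\Omega(\sqrt n)}$ bits are necessary and $2^{O(\sqrt n\log n)}$ bits are sufficient. The lower bounds are obtained by counting knowledge bases, and so apply equally to formulas, circuits, and representations with auxiliary atoms. They require correspondingly long sequences of updates. For shorter sequences, the same constructions show that recording every update is optimal up to a factor of $O(\log n)$.

Section 2 recalls the operator and earlier work on size. Section 3 recasts iterated update as a routing problem. Section 4 gives the bounds and the classification, and Section 5 gives an algorithm. After a brief conclusion, the proofs appear in an Appendix.

## 2. Background

### 2.1 Formal Preliminaries

We work with $n\ge2$ atoms. *Lits* is the set of the $2n$ literals, and $\bar l$ is the complement of $l$. A *term* is a consistent set of literals, read as a conjunction; the empty term is $\top$. An *interpretation* is a term that mentions every atom. For an interpretation $\omega$ and a term $t$, let
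$$\omega\cdot t=(\omega\setminus\{\bar l\mid l\in t\})\cup t .$$
We say that $t$ *writes* the atoms it mentions. $Mod(\psi)$ is the set of models of $\psi$, and $\psi$ is *complete* if it has exactly one model. Logarithms are to base 2.

### 2.2 Compositional Update

All sentences for update are assumed to be satisfiable. We identify such a sentence $\mu$ with the nonempty set of consistent terms in its disjunctive normal form, obtained by moving negations inward and distributing. Subsumed terms are not removed. By Definitions 6 and 7 and Theorem 3 of Delgrande et al. (2008), compositional update is given by
$$Mod(\psi\diamond_c\mu)=\{\omega\cdot t\mid \omega\in Mod(\psi),\ t\in\mu\}.$$
The reader may take this as the definition.

The same authors give two variants. The operator $\diamond_c^{pi}$ first replaces $\mu$ by the set of its prime implicants, which makes the result independent of syntax. The operator $\diamond_c^{ss}$ first replaces $\mu$ by the set of its models over its own atoms, and coincides with the standard semantics of Winslett (1990).

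### 2.3 The Size of a Changing Knowledge Base

The space bounds quoted in the introduction are Theorems 19 and 21 of Delgrande et al. (2008). The first uses the method of Cadoli, Donini, Liberatore, and Schaerf (1999), who studied many other operators, including under iterated change by bounded sentences. In that line of work, the size of the result is compared with the total size of the input, and the negative results for model-based operators rest on complexity assumptions. Such results leave open whether a long sequence of updates can be replaced by a short one. Liberatore and Schaerf (2004) treat the unevaluated update as a representation in its own right. Liberatore (2023, 2024) studies sequences of *revisions* as representations, and the complexity of recognizing a redundant revision.

Update is a form of action progression (Lang, 2007), and the question of staying compact indefinitely has been raised in that setting. Amir and Russell (2003) and Kumar and Russell (2006) give classes of domains in which it is possible. Scheck, Niveau, and Zanuttini (2021) compare the succinctness of nondeterministic action languages with and without sequencing. We know of no earlier classification of the memory needed for compositional update, nor of an earlier intermediate growth rate of the kind found here.

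Several of our tools have precedents. The arcs of Section 3.3 are those of an implication graph (Aspvall, Plass, & Tarjan, 1979), and our paths are time-respecting in the sense of Kempe, Kleinberg, and Kumar (2002). Shortening a sequence by keeping one path for each pair of endpoints is how Brouwer, Draisma, and Frenk (2015, Lemma 2.4) bound irredundant sequences of telephone calls. We use that idea in the polynomial case. It fails in the intermediate case, where paths compete with one another. Last, the proof of Theorem 2 separates recursively built words by fresh letters, a device used in counting words by their subsequences (see Karandikar, Kufleitner, & Schnoebelen, 2015).

## 3. The Approach

### 3.1 Intuitions

Suppose we ask whether a given interpretation is a model of the final knowledge base. Place a token on each atom whose current value is wrong for that interpretation. If $u$ and $v$ should both end up true, then the term $u\wedge\neg v$ repairs $u$ and spoils $v$, so it moves a token from $u$ to $v$. If $z$ is already true, the sentence $z\vee(u\wedge\neg v)$ offers this move without requiring it.

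A longer term can make the move depend on the interpretation we asked about. If nothing ever falsifies $g$, then $g\wedge u\wedge\neg v$ is usable only when $g$ should end up true. One token can thus be steered through a binary tree of depth $d$ using $O(d)$ atoms, and a bit can be stored at each leaf.

Terms with two literals have no room for such a condition. However, two moves offered by the same sentence exclude each other, so one token can steer another by getting in its way. To do so at depth $j$ of the tree, it must itself have been steered through the first $j-1$ levels. This takes about $d^2$ atoms in all, which is the source of the square root. The upper bound will show that a cost of roughly this order cannot be avoided.

### 3.2 Histories and Memory

**Definition 1** *A* history *is a finite sequence $H=\mu_1\cdots\mu_m$ of sentences, and $\psi\diamond_cH$ is the result of updating $\psi$ by them in order. Histories $H,H'$ are* equivalent *if $\psi\diamond_cH$ and $\psi\diamond_cH'$ have the same models for every $\psi$.*

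A *plan* for $H$ selects at most one term of $\mu_i$ at each position $i$. A *run* is a plan that selects a term at every position. A plan *leads* from $\omega$ to the interpretation obtained by applying its terms in order. Thus two histories are equivalent just if their runs connect the same pairs of interpretations.

**Definition 2** *A* shape *is a sequence $\sigma=(w_1,\dots,w_k)$ of integers with $w_1\ge\dots\ge w_k\ge1$. A sentence* fits *$\sigma$ if it has at most $k$ terms and its $i$th longest term has at most $w_i$ literals. A $\sigma$-history is a history of such sentences.*

**Definition 3** *$Len_\sigma(n)$ is the least $L$ such that every $\sigma$-history over $n$ atoms has an equivalent subsequence of length at most $L$. For a complete $\psi$,*
$$Mem_\sigma(n)=\log\big|\{Mod(\psi\diamond_cH)\mid H\text{ is a }\sigma\text{-history}\}\big|.$$

By symmetry, the choice of complete $\psi$ is immaterial. Consider any method of storing the updated base as a bit string from which its clausal consequences over the $n$ atoms can be recovered. Inequivalent bases need different strings, so the method uses at least $\lfloor Mem_\sigma(n)\rfloor$ bits in the worst case. This applies to any satisfiable initial base, since $n$ updates by literals make it complete.

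In the other direction, one can store the initial base together with a short equivalent history. For fixed $\sigma$, the number $N$ of sentences that fit $\sigma$ is polynomial in $n$. Counting short histories, and counting truth tables, gives:

**Observation 1** $Mem_\sigma(n)\le Len_\sigma(n)\log(N+1)$ *and* $Mem_\sigma(n)\le 2^n$.

To shorten a history we use the fact that a sentence which will be repeated later is in effect optional. Call a plan *full* if it selects a term at the last occurrence of every sentence.

**Lemma 1** *Suppose the sentence at position $i$ of $H$ occurs again later. Suppose also that whenever a run of $H$ leads from $\omega$ to $\omega'$, so does some full plan that selects nothing at $i$. Then deleting position $i$ gives an equivalent history.*

Let $H$ contain at most $N$ distinct sentences, each with at most $k$ terms. A position is *late* if it is among the last $k$ occurrences of its sentence. A *segment* is a maximal interval of positions that are not late. There are at most $kN$ late positions, and each segment is immediately followed by one. Hence it is enough to shorten the segments.

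### 3.3 Update as Routing

A sentence or history is *binary* if all its terms have at most two literals.

**Definition 4** *The term $\{l,l'\}$, where possibly $l=l'$, has the* arcs *$l\to\overline{l'}$ and $l'\to\bar l$. The empty term has none. A* path *in a binary history is a sequence $l_0\to l_1\to\dots\to l_r$, with $r\ge0$, of arcs of terms offered at specified, strictly increasing positions. A plan* supports *the path if it selects these terms at these positions. For $X,Y\subseteq Lits$, a plan* routes *$X$ to $Y$ if it supports a path from each member of $X$ to some member of $Y$. A history routes $X$ to $Y$ if one of its plans does.*

Paths supported by one plan may merge. They may not use different terms at the same position.

**Lemma 2** *Let $W$ be a binary history, $\alpha$ an interpretation, and $\gamma$ a term. Some plan for $W$ leads from $\alpha$ to an interpretation containing $\gamma$ iff $W$ routes $\gamma\setminus\alpha$ to $Lits\setminus\gamma$.*

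Routings have a normal form in which each literal is left at most once.

**Definition 5** *A* forest *for $(X,Y)$ in $W$ consists of a set $U$ with $X\setminus Y\subseteq U\subseteq Lits\setminus Y$ and, for each $u\in U$, an arc $u\to next(u)$ at a position $\tau(u)$, such that:*

1. *a single plan supports all these arcs; and*
2. *for each $u\in U$, either $next(u)\in Y$, or $next(u)\in U$ and $\tau(next(u))>\tau(u)$.*

*The* size *of the forest is $|U|$, which is at most $2n$.*

**Lemma 3** *A binary history routes $X$ to $Y$ iff it has a forest for $(X,Y)$.*

## 4. Analysis of Iterated Compositional Update

### 4.1 Lower Bounds

We first store an arbitrary Boolean function of $d$ arguments in a $(2,2,1)$-history. The atoms are $z$ and the following:

- $a^j_1,\dots,a^j_{2j+1}$ and $e^j$, for $0\le j\le d$;
- $c^j_1,\dots,c^j_{2j-2}$, for $1\le j\le d$.

There are $2d(d+1)+3$ atoms in all. The superscript is called the *level*. For $j\ge1$ we also write $c^j_0$ for $a^j_{2j+1}$, and $c^j_{2j-1}$ for $e^j$. We abbreviate
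$$\langle u\to v\rangle=z\vee(u\wedge\neg v),\qquad \langle u\to v\mid u'\to v'\rangle=z\vee(u\wedge\neg v)\vee(u'\wedge\neg v').$$

**Definition 6** *For $f:\{0,1\}^j\to\{0,1\}$, define the history $W_f$ as follows. If $j=0$, then $W_f$ is $\langle a^0_1\to e^0\rangle$ when $f=1$, and is empty when $f=0$. If $j\ge1$, let $f_b$ be $f$ with its last argument fixed to $b$, and put*
$$W_f=I_0\;W_{f_0}\;O_0\;I_1\;W_{f_1}\;O_1,$$
*where*

1. *$I_0$ lists $\langle a^j_r\to a^{j-1}_r\mid c^j_{r-1}\to c^j_r\rangle$ for $r=1,\dots,2j-1$;*
2. *$O_0$ is $\langle e^{j-1}\to e^j\rangle$;*
3. *$I_1$ lists $\langle a^j_r\to a^{j-1}_r\rangle$ for $r=1,\dots,2j-1$;*
4. *$O_1$ is $\langle e^{j-1}\to e^j\mid a^j_{2j}\to e^j\rangle$.*

An argument $x\in\{0,1\}^j$ is represented by tokens on the set
$$X(x)=\{a^j_1\}\cup\{a^j_{2i+x_i}\mid 1\le i\le j\}.$$
All tokens are to reach $e^j$. If the last bit of $x$ is 1, its token blocks the way into $W_{f_0}$. If that bit is 0, its token blocks the way out of $W_{f_1}$.

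**Example 1** *Let $j=1$, $f(0)=1$ and $f(1)=0$. Write $p,y_0,y_1,e$ for $a^1_1,a^1_2,a^1_3,e^1$, and $q,r$ for $a^0_1,e^0$. Then $W_f$ is*
$$\langle p\to q\mid y_1\to e\rangle\ \ \langle q\to r\rangle\ \ \langle r\to e\rangle\ \ \langle p\to q\rangle\ \ \langle r\to e\mid y_0\to e\rangle .$$
*This history routes $\{p,y_0\}$ to $\{e\}$. It does not route $\{p,y_1\}$ to $\{e\}$, since both tokens need the first position.*

**Theorem 1** *Let $n\ge2d(d+1)+3$. There are a complete $\psi$ and interpretations $\omega_x$, for $x\in\{0,1\}^d$, such that for every $f:\{0,1\}^d\to\{0,1\}$,*
$$\omega_x\models\psi\diamond_cW_f\quad\text{iff}\quad f(x)=1 .$$
*Each $W_f$ has length at most $9\cdot2^d$. In particular, $Mem_{(2,2,1)}(n)\ge2^{\lfloor\sqrt{n/2}\rfloor-1}$ for $n\ge8$.*

With longer terms, the argument $x$ no longer has to be carried from level to level.

**Theorem 2** *For $w\ge3$ and $n\ge3$,*
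$$Mem_{(w,1)}(n)\ \ge\ \binom{2w-4}{w-2}^{\lfloor (n-3)/(2w-2)\rfloor}.$$
*Hence $Mem_{(3,1)}(n)\ge2^{\lfloor(n-3)/4\rfloor}$, and for each $1<c<2$ there is a $w$ such that $Mem_{(w,1)}(n)\ge c^n$ for all large $n$.*

So no representation improves on the base of the exponent in the size of a truth table for all bounded shapes at once, even for sentences with two disjuncts.

### 4.2 Upper Bounds

We next show that the square root in Theorem 1 is not an artifact of the construction. The idea is to set aside many early paths between every pair of literals. A token that has not yet moved can use one of these, and so does not need any of the remaining intervals for its first stretch. Therefore, if many tokens need such an interval, many arcs of the forest have been spent before it. This can happen at only a few levels of a recursion. If few tokens need the interval, we can afford to keep a routing for every possibility.

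**Definition 7** *Let $h=\lceil\sqrt n\,\rceil$. For a binary history $W$ and an integer $s$, the set of positions $Keep(W,s)$ is empty if $s\le0$. Otherwise it consists of the following.*

1. *For each ordered pair $(u,v)$ of distinct literals, the positions of the* spare paths *$P_1,P_2,\dots$ from $u$ to $v$. Here $P_r$ repeats no literal, begins after $P_{r-1}$ ends (if $r>1$), and subject to this ends as early as possible. The list stops when it has $4n^2$ paths or no further path exists. The maximal intervals of positions lying on no spare path of any pair are called* gaps.
2. *For each gap $J$ and each pair $(X,Y)$ such that $|X|,|Y|<h$ and $J$ routes $X$ to $Y$, the positions of one forest for $(X,Y)$ in $J$.*
3. *For each gap $J$, the positions in $Keep(J,s-h)$.*

**Lemma 4** *If $(X,Y)$ has a forest of size at most $s$ in $W$, and $i\notin Keep(W,s)$, then some plan for $W$ that selects nothing at $i$ routes $X$ to $Y$.*

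**Theorem 3** *A binary history with at most $N$ distinct sentences, each having at most $k$ terms, has an equivalent subsequence of length at most $kN\cdot2^{O(\sqrt n\log n)}$.*

The competing sentences of Definition 6 contain two terms of length two, together with a third term that shares no atom with either. For binary sentences, superpolynomial growth requires this pattern.

**Definition 8** *A binary sentence $\mu$ is* tame *if, for each $t\in\mu$, at most one two-literal term of $\mu$ shares no atom with $t$.*

**Theorem 4** *A history with at most $N$ distinct sentences, each tame and having at most $k$ terms, has an equivalent subsequence of length at most $4n^2kN$.*

### 4.3 The Classification

The preceding results cover all shapes.

**Theorem 5** *Fix a shape $\sigma=(w_1,\dots,w_k)$. Both $Len_\sigma(n)$ and $Mem_\sigma(n)$ are:*

1. *bounded by a polynomial in $n$, if $k=1$, or if $w_1\le2$ and either $k=2$ or $w_2=1$;*
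2. *at least $2^{\Omega(\sqrt n)}$ and at most $2^{O(\sqrt n\log n)}$, if $k\ge3$ and $w_1=w_2=2$;*
3. *$2^{\Theta(n)}$, if $k\ge2$ and $w_1\ge3$.*

Thus disjunctive normal forms with at most three occurrences of literals need only polynomial memory. The exponential class first appears with four occurrences, and the intermediate class with five.

One might suspect that the growth comes from the sensitivity of $\diamond_c$ to syntax. The next result shows that it does not.

**Theorem 6** *Theorem 5 remains true when $\diamond_c$ is replaced by $\diamond_c^{pi}$ in Definitions 1 and 3. Under $\diamond_c^{ss}$, every history has an equivalent subsequence of length at most $n$.*

## 5. Algorithms and Complexity

The upper bounds can be met as the updates arrive. The agent stores its initial base and a history $H$, at first empty. For a shape in the intermediate class, it processes a new sentence $\mu$ as follows.

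**Algorithm** $Append(H,\mu)$
1. $H\leftarrow H\mu$
2. **while** some segment $W$ of $H$ has a position $i\notin Keep(W,2n)$
3. &emsp; delete position $i$ from $H$
4. **return** $H$

The sets $Keep(W,2n)$ are recomputed after each deletion.

**Theorem 7** *For a fixed shape in class 2 of Theorem 5, $Append$ maintains a history equivalent to the sequence received so far, using $2^{O(\sqrt n\log n)}$ space and time per update. For a fixed shape in class 1, this can be done in polynomial space and time per update.*

The theorem concerns maintaining an exact representation. It makes no claim about the time needed to answer queries from it.

A history of length $m$ and fixed shape can always be recorded in $O(m\log n)$ bits. Outside the polynomial class, little can be saved on this until $m$ is very large.

**Corollary 1** *Fix a shape $\sigma$. Let $9\le m\le2^{\lfloor\sqrt{n/2}\rfloor}$ if $\sigma$ is in class 2, and let $9\le m\le2^{\lfloor(n-3)/4\rfloor}$ if $\sigma$ is in class 3. Any exact representation of the results of $\sigma$-histories of length at most $m$, applied to a fixed complete base, needs at least $m/18$ bits in the worst case.*

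## 6. Conclusion

We have determined for which shapes of sentence the space efficiency of compositional update survives iteration. It survives for single terms, for bounded clauses, and for a few shapes beyond these. For every other shape, no exact representation stays polynomial in the number of atoms. The cost is then $2^{n^{1/2+o(1)}}$ if the disjuncts have at most two literals, and $2^{\Theta(n)}$ otherwise. Passing to prime implicants leaves the classification unchanged.

Two questions remain. First, our bounds for the intermediate class differ by a factor of $\log n$ in the exponent, and we have not closed this gap. Second, a shape permits every sentence that fits it, and a more restricted family of sentences may behave differently. For example, the family $l_1\vee(l_2\wedge(l_3\vee l_4))$ obeys the upper bound of Theorem 3, but neither Theorem 1 nor Theorem 4 applies to it.

## Appendix A. Proof of Theorems

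**Proof of Lemma 1.** A full plan can be extended to a run with the same effect. At each position where it selects nothing, select the term that it selects at the last occurrence of the same sentence. Every term so added is entirely overwritten later. Hence runs and full plans connect the same pairs of interpretations.

Let $H'$ be $H$ without position $i$. Since $i$ is not a last occurrence, the full plans of $H'$ are exactly the full plans of $H$ that select nothing at $i$. By hypothesis, these connect all the pairs that $H$ connects. □

**Proof of Lemma 2.**

*Left-to-right:* Take a plan leading from $\alpha$ to an interpretation containing $\gamma$. Let $l\in\gamma$ be a literal whose atom the plan writes; every member of $\gamma\setminus\alpha$ is of this kind. The last term writing that atom contains $l$. It therefore has the form $\{l,l'\}$ and supplies the arc $l\to\overline{l'}$. If $\overline{l'}\notin\gamma$, we have the required path. Otherwise the atom of $l'$ must be written again later, and we continue from $\overline{l'}$. Positions increase, so the process ends.

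*Right-to-left:* Take a plan that routes $\gamma\setminus\alpha$ to $Lits\setminus\gamma$. Call a literal *safe after $i$* if the plan supports a path from it to $Lits\setminus\gamma$ using only positions greater than $i$. Literals outside $\gamma$ are always safe. Retain the term $t$ selected at $i$ just if $\bar l$ is safe after $i$ for every $l\in t$. Let $\alpha_i$ result from applying to $\alpha$ the retained terms at positions up to $i$.

We show by induction that each $u\in\gamma\setminus\alpha_i$ is safe after $i$. This holds for $i=0$ by assumption. For $i>0$ there are two cases.

1. If $u\in\alpha_{i-1}$, then the term retained at $i$ contains $\bar u$. So $u$ is safe after $i$.
2. If $u\notin\alpha_{i-1}$, then $u$ is safe after $i-1$. Suppose its path begins with an arc $u\to v$ at position $i$. The term selected there is $\{u,\bar v\}$. Both $v$ and $\bar u$ are safe after $i$, the latter because $\bar u\notin\gamma$. So the term is retained and $u\in\alpha_i$, a contradiction. Hence the path begins after $i$.

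No member of $\gamma$ is safe after the last position. So the final interpretation contains $\gamma$. □

**Proof of Lemma 3.** In a forest, following $next$ gives the required paths. Conversely, take a plan routing $X$ to $Y$. Let $U$ be the set of literals outside $Y$ that have a supported path to $Y$. For each $u\in U$, choose such a path beginning as late as possible, and let its first arc define $next(u)$ and $\tau(u)$. If $next(u)\notin Y$, the rest of this path shows that $next(u)\in U$ and $\tau(next(u))>\tau(u)$. □

**Proof 1.** The term $u\wedge\neg v$ has the arcs $u\to v$ and $\neg v\to\neg u$. So a path that starts at an atom other than $z$ uses only the arcs displayed in Definition 6.

**STEP 1:** We show by induction on $j$ that, for $x\in\{0,1\}^j$, the history $W_f$ routes $X(x)$ to $\{e^j\}$ iff $f(x)=1$.

This is immediate for $j=0$. Let $j\ge1$, and let $x$ be $x'$ followed by the bit $b$. Then $X(x)$ consists of $a^j_{2j+b}$ and the atoms $a^j_r$ with $a^{j-1}_r\in X(x')$. Call the latter *passengers*.

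The only arc of $W_f$ from a lower level to level $j$ is $e^{j-1}\to e^j$, and no arc leaves $e^j$. So a path from a passenger $a^j_r$ to $e^j$ has three parts:

- the arc $a^j_r\to a^{j-1}_r$, in $I_0$ or $I_1$;
- a middle part from $a^{j-1}_r$ to $e^{j-1}$, on positions of $W_{f_0}$ and $W_{f_1}$;
- the arc $e^{j-1}\to e^j$, in $O_0$ or $O_1$.

Suppose a plan routes $X(x)$ to $\{e^j\}$. If $b=1$, the only path from $a^j_{2j+1}$ to $e^j$ is $c^j_0\to\dots\to c^j_{2j-1}$, which occupies every position of $I_0$. All passengers then start in $I_1$, so their middle parts lie in $W_{f_1}$. If $b=0$, the only path from $a^j_{2j}$ to $e^j$ occupies $O_1$. All passengers then finish in $O_0$, so their middle parts lie in $W_{f_0}$. In both cases $W_{f_b}$ routes $X(x')$ to $\{e^{j-1}\}$, and so $f(x)=f_b(x')=1$.

Conversely, let $f_b(x')=1$. By the induction hypothesis the passengers can be routed through $I_b\,W_{f_b}\,O_b$. The path from $a^j_{2j+b}$ uses none of these positions, and so can be added.

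**STEP 2:** Let $\psi$ have the single model $\alpha$ in which $a^d_1,\dots,a^d_{2d+1}$ and $e^d$ are false and all other atoms are true. Put $\omega_x=\alpha\cdot X(x)$.

The atom $z$ is true in $\alpha$ and is never falsified, so selecting $\{z\}$ has the same effect as selecting nothing. Hence $\omega_x\models\psi\diamond_cW_f$ iff some plan leads from $\alpha$ to $\omega_x$. By Lemma 2, this holds iff $W_f$ routes $X(x)$ to $Lits\setminus\omega_x$. Paths from $X(x)$ visit only atoms, and no arc enters an atom $a^d_r$. So the only literal outside $\omega_x$ that they can reach is $e^d$. Step 1 now gives the stated equivalence.

**STEP 3:** The greatest length $\ell_j$ of a history at level $j$ satisfies $\ell_0=1$ and $\ell_j=2\ell_{j-1}+4j$. Thus
$$\ell_d\le2^d\Big(1+\sum_{j\ge1}4j\,2^{-j}\Big)=9\cdot2^d.$$
The $2^{2^d}$ functions $f$ give pairwise inequivalent bases, so $Mem_{(2,2,1)}(n)\ge2^d$. For $n\ge8$ we may take $d=\lfloor\sqrt{n/2}\rfloor-1$, since then $d\ge1$ and $2d(d+1)+3\le2(d+1)^2\le n$. □

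**Proof 2.** Let $g=w-2$, and let $d\ge0$ satisfy $d(2w-2)+3\le n$. Use the atom $z$, atoms $a^j,e^j$ for $0\le j\le d$, and disjoint blocks $B_1,\dots,B_d$ of $2g$ further atoms each. Let $Q_j$ be the set of $g$-element subsets of $B_j$. Put $t_0=\{a^0,\neg e^0\}$, and for $G\in Q_j$ put
$$in(G)=G\cup\{a^j,\neg a^{j-1}\},\qquad out(G)=G\cup\{e^{j-1},\neg e^j\}.$$

For $f:Q_1\times\dots\times Q_j\to\{0,1\}$ define a $(w,1)$-history $V_f$. If $j=0$, it is $z\vee t_0$ when $f=1$ and is empty otherwise. If $j\ge1$, it is the concatenation, over all $G\in Q_j$, of
$$(z\vee in(G))\ \ V_{f_G}\ \ (z\vee out(G)),$$
where $f_G$ is $f$ with its last argument fixed to $G$.

For $x=(G_1,\dots,G_j)$, let $T(x)$ be the sequence of terms
$$in(G_j),\dots,in(G_1),\ t_0,\ out(G_1),\dots,out(G_j).$$
The terms $in(G_j)$ and $out(G_j)$ are each offered once in $V_f$, immediately before and after $V_{f_{G_j}}$. By induction, $T(x)$ can be selected in order from $V_f$ iff $f(x)=1$.

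Now let $j=d$. Let $\alpha$ make $a^d$, $e^d$ and all block atoms false, and all other atoms true. Put $\omega_x=\alpha\cdot(\{a^d\}\cup G_1\cup\dots\cup G_d)$. If $f(x)=1$, then selecting $T(x)$, and $\{z\}$ elsewhere, gives a run from $\alpha$ to $\omega_x$.

Conversely, take a run from $\alpha$ to $\omega_x$. No term falsifies a block atom, and no member of $Q_j$ contains another. So the run selects only $\{z\}$ and terms of $T(x)$. The atoms $a^d,\dots,a^0,e^0,\dots,e^{d-1}$ are true in $\omega_x$, and among these terms the $r$th atom is made true only by the $r$th term of $T(x)$. The first atom is false in $\alpha$, and the term that makes one of them true falsifies the next. So the run selects $T(x)$ in order, and $f(x)=1$.

Distinct functions therefore give inequivalent bases, whence $Mem_{(w,1)}(n)\ge\binom{2g}{g}^d$. The last claim follows because $\binom{2g}{g}\ge4^g/(2g+1)$, so that $\binom{2g}{g}^{1/(2g+2)}$ tends to 2. □

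**Proof of Lemma 4.** The proof is by induction on $s$, for all $W$ at once.

**BASE:** If $s\le0$, the forest is empty and $X\subseteq Y$. The empty plan suffices.

**STEP:** Let $s>0$ and let $(U,next,\tau)$ be the forest. Since $i\notin Keep(W,s)$, position $i$ lies in a gap $J$. Partition $U$ into $U_-$, $U_J$ and $U_+$, according to whether $\tau(u)$ is before, in, or after $J$.

For $u\in U_J$, let $exit(u)$ be the first literal outside $U_J$ that is reached from $u$ by following $next$. It belongs to $U_+\cup Y$. Put
$$X'=U_J\cap\{next(u)\mid u\in U_-\},\qquad Y'=\{exit(u)\mid u\in X'\}.$$
Then $|Y'|\le|X'|\le|U_-|$.

**A:** *Some plan $\pi'$ for $J$ routes $X'$ to $Y'$ and selects nothing at $i$.*

The members of $U_J$ met on following $next$ from $X'$ form a forest for $(X',Y')$ in $J$. Its size is at most $|U_J|\le s-|U_-|\le s-|X'|$. If $|X'|<h$, then clause 2 of Definition 7 keeps a forest for $(X',Y')$, and that forest avoids $i$. If $|X'|\ge h$, our forest has size at most $s-h$. Since $i\notin Keep(J,s-h)$ by clause 3, the induction hypothesis applies.

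**B:** *For each $u\in U_J$, there are $4n^2$ spare paths from $u$ to $exit(u)$, and all of them lie before $J$.*

The forest gives a path $P$ from $u$ to $exit(u)$ within $J$, and $P$ repeats no literal. Let $r\le4n^2$, and suppose $P_1,\dots,P_{r-1}$ exist and lie before $J$. Then $P$ is a candidate for $P_r$. So $P_r$ exists and ends no later than $P$ does. A gap contains no position of a spare path, so $P_r$ ends before $J$.

**C:** *Construction of the plan.*

Within $J$, follow $\pi'$. Outside $J$, select the terms of the forest arcs leaving $U_-\cup U_+$. Then, for each $u\in X\cap U_J$ in turn, add a spare path from $u$ to $exit(u)$ all of whose positions are still unused.

Such a path is always available. At most $2n-1$ spare paths have been added earlier, each with at most $2n-1$ arcs. So the number of positions already used before $J$ is at most $2n+(2n-1)^2<4n^2$. The $4n^2$ paths given by **B** are pairwise disjoint in their positions, so one of them is free.

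The resulting plan selects nothing at $i$. Every member of $U_+\cup Y$ has a supported path to $Y$ using only positions after $J$. It remains to bring the other members of $X$ to $U_+\cup Y$ by the end of $J$.

1. A literal in $X\cap U_J$ gets there by its spare path.
2. A literal in $X\cap U_-$ follows the forest until it leaves $U_-$. It then stands, before $J$, in $U_+\cup Y$ or in $X'$. In the latter case $\pi'$ takes it to $Y'\subseteq U_+\cup Y$.

Hence the plan routes $X$ to $Y$. □

**Proof 3.** We first bound the size of $Keep$. Let $\rho=32n^5$ and $\delta=(2n+1)^{2h+1}$. Clause 1 of Definition 7 contributes fewer than $4n^2\cdot4n^2\cdot2n=\rho$ positions, so there are at most $\rho$ gaps. Clause 2 contributes at most $2n(2n+1)^{2h}\le\delta-1$ positions per gap. So the greatest size $\kappa(s)$ of a set $Keep(W,s)$ satisfies
$$\kappa(s)\le\rho\,(\delta+\kappa(s-h)),\qquad \kappa(s)=0\ \text{ for }s\le0 .$$
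Since $2h\cdot h\ge2n$, we obtain $\kappa(2n)\le2\delta\rho^{2h}=2^{O(\sqrt n\log n)}$.

Next let $W$ be a segment of the given history, and let $i$ be a position of $W$ outside $Keep(W,2n)$. We show that $i$ can be deleted. Take a run from $\omega$ to $\omega'$, and let $\alpha$ and $\beta$ be its interpretations just before and just after $W$. By Lemma 2, $W$ routes $\beta\setminus\alpha$ to $Lits\setminus\beta$. By Lemmas 3 and 4, so does $W$ with position $i$ deleted. By Lemma 2 again, some plan for this shorter sequence leads from $\alpha$ to $\beta$. Substitute it for the part of the run in $W$. A segment contains no last occurrence, so the result is a full plan, and Lemma 1 applies.

Repeat such deletions, one at a time, for as long as possible. At the end every segment has length at most $\kappa(2n)$, and the history has length at most $kN(1+\kappa(2n))$. □

**Proof 4.** Let $W$ be a segment. For each ordered pair $(u,v)$ of distinct literals joined by a path in $W$, *mark* the earliest position at which such a path ends. Fewer than $4n^2$ positions are marked.

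Each such pair is joined by a path that uses only marked positions and ends at the pair's own mark. To see this, use induction on that mark, and let $v'\to v$ be the last arc of a path ending there. If $v'=u$, this arc suffices. Otherwise the mark of $(u,v')$ is earlier, and we append the arc to the path given by the induction hypothesis.

Suppose some run leads from $\omega$ to $\omega'$. For such a run, let $\gamma$ be the set of literals of $\omega'$ whose atoms are not written after $W$. Choose the run so that $\gamma$ is as small as possible.

*We claim that each sentence $\mu$ in $W$ has at most one term that meets $\gamma$.* Let $t^*$ be the term selected at the last occurrence of $\mu$. Let $t\in\mu$ contain a literal $l\in\gamma$; the atom of $l$ is not written by $t^*$. Suppose that $t=\{l\}$, or that the atom of the other literal of $t$ is written by $t^*$.

The $k$ late occurrences of $\mu$ all come after $W$, so none of them selects $t$. As $\mu$ has at most $k-1$ other terms, two of these occurrences select the same term. Select $t$ instead at the earlier of the two. The term removed was overwritten by its later copy, any second literal of $t$ is overwritten by $t^*$, and $l\in\omega'$. So the new run still leads to $\omega'$, and its set $\gamma$ has lost $l$. This contradicts the choice of run. Hence $t$ has two literals and shares no atom with $t^*$, and the claim follows from tameness.

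Let $\alpha$ be the interpretation of the run just before $W$. The interpretation just after $W$ contains $\gamma$. By Lemma 2, each member of $\gamma\setminus\alpha$ has a path in $W$ to a literal outside $\gamma$, and therefore has such a path on marked positions. Cut each of these paths at its first literal outside $\gamma$. Every remaining arc starts in $\gamma$, so its term meets $\gamma$. By the claim, no two of the paths require different terms at one position, so a single plan supports them all.

By Lemma 2, some plan on the marked positions of $W$ leads from $\alpha$ to an interpretation containing $\gamma$. Substitute it for the part of the run in $W$. All atoms not mentioned in $\gamma$ are written after $W$, so this gives a full plan from $\omega$ to $\omega'$. By Lemma 1, any unmarked position of $W$ can be deleted. After all such deletions, each segment has fewer than $4n^2$ positions, and the bound follows. □

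**Proof 5.** The three cases are exhaustive. By Observation 1, it suffices to bound $Len_\sigma$ from above and, in cases 2 and 3, $Mem_\sigma$ from below.

1. If $k=1$, keep for each atom the last sentence that writes it. Otherwise every sentence that fits $\sigma$ is binary, and has at most two terms or at most one two-literal term. Such a sentence is tame, and Theorem 4 applies.

2. Every $(2,2,1)$-history is a $\sigma$-history, and every $\sigma$-history is binary. Apply Theorems 1 and 3.

3. Every $(3,1)$-history is a $\sigma$-history, so Theorem 2 gives the lower bound. For the upper bound, fix one run for each pair of interpretations that the history connects. In each such run, mark the last position that writes each atom. At most $n4^n$ positions are marked. Restricting any of these runs to the marked positions and the last occurrences gives a full plan with the same effect. By Lemma 1, any other position can be deleted. Hence $Len_\sigma(n)\le N+n4^n$. □

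**Proof 6.** In each sentence of $W_f$ and $V_f$, no atom occurs with both signs and no term contains another. The terms are therefore exactly the prime implicants, and the lower bounds carry over to $\diamond_c^{pi}$.

For the upper bounds, replace each sentence by its set of prime implicants. This does not increase the number of distinct sentences, and the number of terms per sentence remains bounded in terms of $\sigma$. The arguments for class 3 and for $k=1$ are unchanged.

Now let $w_1\le2$. The prime implicants of a set of terms are obtained by repeatedly adding the *consensus* $t\cup t'$ of terms $t\cup\{l\}$ and $t'\cup\{\bar l\}$, when it is consistent, and removing subsumed terms (Quine, 1955). The consensus of terms of lengths $p$ and $q$ has length at most $p+q-2$. So the new sentences are binary, and Theorem 3 covers class 2.

For class 1 we check that they are tame. If the original sentence has at most one two-literal term, consensus creates no other. Otherwise it consists of exactly two terms, both of length two. If these have no consensus, they are the prime implicants. If they have one, they are $\{l,u\}$ and $\{\bar l,v\}$ with $v\ne\bar u$. For $u=v$, the only prime implicant is $\{u\}$. For $u\ne v$, the prime implicants are $\{l,u\}$, $\{\bar l,v\}$ and $\{u,v\}$, any two of which share an atom. So Theorem 4 applies in all cases.

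Under $\diamond_c^{ss}$, each term of a sentence writes all the atoms of that sentence. So it suffices to keep, for each atom, the last sentence that mentions it. □

**Proof 7.** Appending a sentence to equivalent histories gives equivalent histories. By Proof 3, each deletion made by $Append$ preserves equivalence, and the history returned has length $2^{O(\sqrt n\log n)}$. This also bounds the number of iterations in the next call.

It remains to compute $Keep$. An earliest-ending path is found by one scan that records when, and by which arc, each literal is first reached. For clause 2, scan the gap while maintaining the set of reachable $|X|$-tuples of literals. At each position, a tuple may advance by choosing one term and moving any of its components along arcs of that term. There are at most $(2n)^h$ tuples and $(2n+1)^{2h}$ pairs $(X,Y)$. A successful scan yields a plan, and Lemma 3 yields a forest in polynomial time. The recursion has depth at most $2h$, and the gaps at each depth are disjoint. So the time is $n^{O(h)}$ times a polynomial in the length of the segment.

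In class 1, use the marked positions of Proof 4 in place of $Keep(W,2n)$. These are found by one scan per literal. If $k=1$, keep the last sentence that writes each atom. □

**Proof of Corollary 1.** Let $d$ be the largest integer with $9\cdot2^d\le m$, so that $2^d>m/18$. The upper limit on $m$ ensures that there are enough atoms for the histories $W_f$ of depth $d$ in class 2, and for the histories $V_f$ of depth $d$ with $w=3$ in class 3. The former have length at most $9\cdot2^d$. The greatest length of the latter satisfies $\ell_0=1$ and $\ell_j=2\ell_{j-1}+4$, and so is less than $5\cdot2^d$. In either case, histories of length at most $m$ produce $2^{2^d}$ inequivalent bases. □
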